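# Multiclass Online Learning in the Best Order and in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiclass transductive online learning with an arbitrary label space when the order of the instances is chosen by the learner or drawn at random. For an adversarial order, Hanneke, Raman, Shaeiri and Subedi showed that the minimax number of mistakes is $\Theta(1)$, $\Theta(\log T)$ or $\Theta(T)$, and they asked which rates occur in the best-order model. We show that a square-root regime appears, with a gap on each side. In random order, every class has a polylogarithmic, $T^{1/2+o(1)}$ or linear rate. In the best order, every class has rate $O(T^{0.498})$, $T^{1/2+o(1)}$ or $\Theta(T)$. Three combinatorial dimensions determine which case holds. The $o(1)$ cannot be removed: the worst rate among classes of Permutation dimension $d$ is $\sqrt T\cdot 2^{\alpha(T)^{\Theta(d)}}$, where $\alpha$ is the inverse Ackermann function. Finally, in both models the agnostic regret of every nontrivial class is $\tilde\Theta(\sqrt T)$ or $\Theta(T)$.

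## 1 Introduction

A botanist has $T$ specimens to identify, and must publish the order in which she will examine them. After each of her guesses, a laboratory reports the true species. There is no useful bound on the number of species. How should she order the specimens, and how many wrong guesses are unavoidable?

This is the *best-order* model of Ben-David, Kushilevitz and Mansour [BKM97]. An adversary reveals $T$ instances from a space $\mathcal X$, and the learner arranges them in a sequence. The learner then predicts their labels in turn, seeing each true label after predicting it. In the realizable setting, the labels agree with some member of a known class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$. In the agnostic setting they are arbitrary, and the learner is compared with the best member of $\mathcal C$. The *random-order* model is the same, except that the arrangement is uniformly random. In both models the order is public, so the labels may depend on it. For the deterministic learners of [BKM97], this is automatic.

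We address the following question.

> *Which classes are learnable when the adversary does not choose the order, and at what rates?*

### 1.1 Instance Order and Multiclass Classification

When the adversary chooses the order, Hanneke, Moran and Shafer [HMS23] proved the trichotomy $\Theta(1)$, $\Theta(\log T)$, $\Theta(T)$ for finite label spaces. Hanneke, Raman, Shaeiri and Subedi [HRSS24] extended it to all label spaces. They showed that learnability is characterized by the Level-constrained Littlestone dimension $\mathrm D(\mathcal C)$, using an algorithm that halves the number of shattered subsequences at each mistake. They asked whether this technique can determine the possible rates in the self-directed and best-order models. We treat the best-order model.

With finitely many labels, the order does not affect learnability. PAC learnable classes admit $O(\log T)$ mistakes in every order, and all other classes force $\Omega(T)$ mistakes even in the best order. With unboundedly many labels, we show that PAC, best-order and worst-order learnability are all different. Appendix A discusses further related work.

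### 1.2 Main Results and Techniques

#### 1.2.1 Realizable Setting

Shattering in the sense of [HRSS24] is a property of a sequence, and reordering can destroy it. We use three dimensions that measure how robust it is.

- The *Permutation dimension* $\mathrm P(\mathcal C)$ is the size of the largest set that is shattered in every order.
- The *Skipping dimension* $\mathrm K(\mathcal C)$ is the length of the longest sequence each of whose subsequences can be shattered while the labels of the skipped entries stay fixed.
- The *Two-way dimension* $\mathrm W(\mathcal C)$ asks for the same property of both a sequence and its reversal.

Let $\mathrm M^{\rm rand}$ and $\mathrm M^{\rm best}$ denote the minimax expected numbers of mistakes in the two models.

**Theorem 1 (Random order).** *For every class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$,*
$$\mathrm M^{\rm rand}(T,\mathcal C)=\begin{cases}O(\log^6T),&\text{if }\mathrm K(\mathcal C)<\infty,\\ T^{1/2+o(1)},&\text{if }\mathrm K(\mathcal C)=\infty\text{ and }\mathrm P(\mathcal C)<\infty,\\ \Theta(T),&\text{if }\mathrm P(\mathcal C)=\infty.\end{cases}$$

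**Theorem 2 (Best order).** *For every class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$,*
$$\mathrm M^{\rm best}(T,\mathcal C)=\begin{cases}O(T^{0.498}),&\text{if }\mathrm W(\mathcal C)<\infty,\\ T^{1/2+o(1)},&\text{if }\mathrm W(\mathcal C)=\infty\text{ and }\mathrm P(\mathcal C)<\infty,\\ \Theta(T),&\text{if }\mathrm P(\mathcal C)=\infty.\end{cases}$$

In particular, the two models have the same learnable classes. The first case of Theorem 2 cannot be made polylogarithmic, since it contains a class with rate $\Omega(T^{1/4})$ (Section 5). The next theorem identifies the lower-order factor in the middle case.

**Theorem 3 (Inverse Ackermann rates).** *If $d\ge1$ and $\mathrm P(\mathcal C)\le d$, then*
$$\mathrm M^{\rm best}(T,\mathcal C)\le\mathrm M^{\rm rand}(T,\mathcal C)\le\sqrt T\cdot2^{O(\alpha(T)^{\lfloor(d-1)/2\rfloor})}.$$
*Conversely, for every integer $t\ge1$ there is a class with $\mathrm P(\mathcal C)\le20t+39$ and*
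$$\mathrm M^{\rm best}(T,\mathcal C)\ge\sqrt T\cdot2^{\Omega(\alpha(T)^t)}.$$

Thus each model has infinitely many different rates, and neither has a largest sublinear rate.

For the upper bound in Theorem 3, we observe that the shattered orderings of a set form a family of permutations of bounded VC dimension. This lets us average the potential of [HRSS24] over the order. For the lower bound, we place randomly labeled copies of a Davenport–Schinzel sequence on many families of parallel planes in a grid, so that no ordering avoids them all.

For the lower gaps, we first show that a random prefix destroys long shattered sequences unless skipping is possible. We then prove a converse to the Erdős–Szekeres theorem: if every ordering has a shattered subsequence of length close to $\sqrt T$, then some long sequence is shattered in both directions.

#### 1.2.2 Agnostic Setting

The usual reduction to the realizable case turns $\sqrt T$ mistakes into regret of about $T^{3/4}$. We show that this loss is avoidable. Let $\mathrm R^{\rm best}$ and $\mathrm R^{\rm rand}$ denote the minimax expected regrets.

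**Theorem 4.** *Let $|\mathcal C|\ge2$. Both $\mathrm R^{\rm best}(T,\mathcal C)$ and $\mathrm R^{\rm rand}(T,\mathcal C)$ are $\tilde\Theta(\sqrt T)$ if $\mathrm P(\mathcal C)<\infty$, and $\Theta(T)$ otherwise.*

## 2 Preliminaries

### 2.1 Notation

The spaces $\mathcal X,\mathcal Y$ and the nonempty class $\mathcal C$ are arbitrary. For a sequence $x=x_{1:T}$ and $I\subseteq[T]$, we write $x_I$ for the corresponding subsequence. For $V\subseteq\mathcal C$, let $V_{x,y}=\{c\in V:c(x)=y\}$. We write $\log$ for the base-two logarithm and measure entropy in nats. Asymptotic statements concern $T\to\infty$ with the class and the parameters $d,t$ fixed.

A *hereditary family* is a set of finite sequences, each with distinct entries, that is closed under taking subsequences. A member is *reversible* if its reversal is also a member. An *$\mathcal F$-subsequence* is a subsequence that belongs to the family $\mathcal F$.

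We use the Erdős–Szekeres theorem in the following form: in a permutation of $[n]$, the lengths of the longest increasing and the longest decreasing subsequence have product at least $n$.

### 2.2 Best-Order and Random-Order Classification

Fix $x\in\mathcal X^T$, known to the learner. In round $t$ the learner makes a possibly randomized prediction $\hat y_t$ and then sees $y_t$. Taking infima over learners, define
$$\mathrm M(x)=\inf\ \sup_{c\in\mathcal C}\ \mathbb E\sum_t\mathbf 1\{\hat y_t\ne c(x_t)\},$$
where the labels are $y_t=c(x_t)$, and
$$\mathrm R(x)=\inf\ \sup_{y_{1:T}}\Big(\mathbb E\sum_t\mathbf 1\{\hat y_t\ne y_t\}-\min_{c\in\mathcal C}\sum_t\mathbf 1\{c(x_t)\ne y_t\}\Big).$$
Let $z^\pi$ be the rearrangement of $z\in\mathcal X^T$ by a permutation $\pi$. Then
$$\mathrm M^{\rm best}(T,\mathcal C)=\sup_z\min_\pi\mathrm M(z^\pi),\qquad \mathrm M^{\rm rand}(T,\mathcal C)=\sup_z\mathbb E_\pi\,\mathrm M(z^\pi),$$
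where $\pi$ is uniform in the second expression. The regrets $\mathrm R^{\rm best}$ and $\mathrm R^{\rm rand}$ are defined in the same way. Clearly $\mathrm M^{\rm best}\le\mathrm M^{\rm rand}\le T$, and likewise for regret.

All our realizable upper bounds use deterministic predictions. Theorems 2 and 3 therefore also hold in the original deterministic model.

### 2.3 Combinatorial Dimensions

**Definition 1 (Shattering [HRSS24]).** A nonempty $V\subseteq\mathcal C$ *shatters* $x_{1:d}$ if there are maps $Y_t:\{0,1\}^t\to\mathcal Y$ such that, for every $\sigma\in\{0,1\}^d$:

1. $Y_t(\sigma_{<t},0)\ne Y_t(\sigma_{<t},1)$ for all $t\in[d]$;
2. some $c_\sigma\in V$ satisfies $c_\sigma(x_t)=Y_t(\sigma_{\le t})$ for all $t\in[d]$.

The dimension $\mathrm D(\mathcal C)$ is the supremum of the lengths of sequences shattered by $\mathcal C$.

Every nonempty class shatters the empty sequence, and the empty class shatters nothing. The sequences shattered by $V$ form a hereditary family. Indeed, a repeated instance would violate condition 1, and the entry $x_t$ can be deleted by fixing $\sigma_t=0$.

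**Definition 2 (Permutation dimension).** $\mathrm P(\mathcal C)$ is the supremum of the sizes of finite sets all of whose orderings are shattered by $\mathcal C$.

**Definition 3 (Skipping and Two-way dimensions).** A sequence is *shattered over* $H\subseteq\mathcal X$ if it is shattered by a subclass whose members all agree on $H$. A sequence is *skip-shattered* if each of its subsequences is shattered over the set of omitted entries. $\mathrm K(\mathcal C)$ is the supremum of the lengths of skip-shattered sequences. $\mathrm W(\mathcal C)$ is the same supremum over those whose reversal is also skip-shattered.

Skip-shattering passes to subsequences. The following proposition is proved in Appendix B.

**Proposition 1.** $\mathrm P(\mathcal C)\le\mathrm W(\mathcal C)\le\mathrm K(\mathcal C)\le\mathrm D(\mathcal C)$.

We use the following theorem of Raz [Raz00] for $d\le2$, and of Cibulka and Kynčl [CK12, Theorem 1.1] for $d\ge3$.

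**Fact 1.** *For each $d\ge1$ there is a constant $C_d>0$ with the following property. If a set of orderings of $m$ elements displays no $d+1$ elements in all $(d+1)!$ relative orders, then it has at most $\beta_d(m)^m$ members, where*
$$\beta_d(m)=2^{C_d\,\alpha(m)^{\lfloor(d-1)/2\rfloor}}.$$

The function $\beta_d$ is nondecreasing, and $\beta_d(T)=O(\log T)$.

## 3 Two Trichotomies in the Realizable Setting

Theorems 1, 2 and 3 follow directly from the bounds below.

**Theorem 5 (Mistake bounds).**

- **(a)** If $d\ge1$ and $\mathrm P(\mathcal C)\le d$, then $\mathrm M^{\rm rand}(T,\mathcal C)\le3\sqrt{\beta_d(T)\,T}$.
- **(b)** If $\mathrm K(\mathcal C)<\infty$, then $\mathrm M^{\rm rand}(T,\mathcal C)=O(\log^6T)$.
- **(c)** If $\mathrm W(\mathcal C)<\infty$, then $\mathrm M^{\rm best}(T,\mathcal C)=O(T^{0.498})$.
- **(d)** If $\mathrm P(\mathcal C)=\infty$, then $\mathrm M^{\rm best}\ge T/2$. If $\mathrm W(\mathcal C)=\infty$, then $\mathrm M^{\rm best}\ge\sqrt T/2$. If $\mathrm K(\mathcal C)=\infty$, then $\mathrm M^{\rm rand}\ge\sqrt T/2$.
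- **(e)** For each $t\ge1$, some class has $\mathrm P(\mathcal C)\le20t+39$ and $\mathrm M^{\rm best}\ge\sqrt T\cdot2^{\Omega(\alpha(T)^t)}$.

We prove the five parts in turn.

### 3.1 Proof of the Upper Bound $3\sqrt{\beta_d(T)T}$

For $p\in(0,1]$, define
$$S_p(V,x)=\sum_{I:\ V\text{ shatters }x_I}p^{|I|}.$$
Given a current class $V$, the *$p$-rule* predicts in round $t$ a label $y$ maximizing $S_p(V_{x_t,y},x_{t+1:T})$, with a fixed rule for ties. A maximizer exists because only finitely many values occur. For $p=1$, the next lemma is the halving argument of [HRSS24]. Smaller values of $p$ are needed in Section 4.

**Lemma 1.** *Fix $x_{1:T}$, arbitrary labels $y_{1:T}$, and $c\in V^0\subseteq\mathcal C$. Call $t$ a deficit round if $\hat y_t\ne y_t=c(x_t)$. Run the $p$-rule from $V=V^0$. After each deficit round, replace $V$ by $V_{x_t,y_t}$ independently with probability $p$, and make no other updates. Then the expected number of deficit rounds is at most $p^{-1}\log S_p(V^0,x)$.*

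*Proof.* Let $\Phi_t=S_p(V,x_{t:T})$, where $V$ is the class at the start of round $t$. This quantity never increases. It is at least $1$ because $c$ remains in $V$.

In a deficit round, put $a=S_p(V_{x_t,y_t},x_{t+1:T})$ and $b=S_p(V,x_{t+1:T})$. Let $w$ be the total weight of the subsequences of $x_{t+1:T}$ shattered by both $V_{x_t,y_t}$ and $V_{x_t,\hat y_t}$. Prepending $x_t$ to any of these gives a sequence shattered by $V$, so $\Phi_t\ge b+pw$. Inclusion–exclusion and the choice of $\hat y_t$ give $b+w\ge2a$. By the weighted AM–GM inequality,
$$\Phi_t\ge(1-p)b+p(b+w)\ge b^{1-p}(2a)^p.$$
Now $\Phi_{t+1}$ equals $a$ with probability $p$ and $b$ otherwise. Hence $\log\Phi$ falls by at least $p$ in conditional expectation. Summing over rounds proves the lemma. ∎

In particular, $\mathrm M(x)\le\log S_1(\mathcal C,x)$.

Now let $\mathrm P(\mathcal C)\le d$ and $\beta=\beta_d(T)$. By heredity and Fact 1, any $m\le T$ entries of $z$ have at most $\beta^m$ shattered orderings. They therefore appear in a shattered order with probability at most $\beta^m/m!$. Thus
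$$\mathbb E_\pi S_p(\mathcal C,z^\pi)\le\sum_m\binom Tm\frac{(p\beta)^m}{m!}\le\sum_m\frac{(p\beta T)^m}{(m!)^2}\le e^{2\sqrt{p\beta T}}.$$
By Jensen's inequality,
$$\mathbb E_\pi\log S_p(\mathcal C,z^\pi)\le3\sqrt{p\beta T}.\tag{1}$$
Taking $p=1$ proves (a).

### 3.2 Proof of the Upper Bound $O(\log^6T)$

A *partial class* on $[T]$ is a collection of pairs $(A,B)$ of disjoint subsets of $[T]$. Its VC dimension is the largest size of a set $I$ such that, for every $I'\subseteq I$, some pair satisfies $I'\subseteq A$ and $I\setminus I'\subseteq B$. We use the quasipolynomial Sauer–Shelah–Perles lemma of Alon, Hanneke, Holzman and Moran [AHHM21].

**Fact 2.** *Let $d\ge1$. For every partial class on $[T]$ of VC dimension at most $d$, there is a collection of $2^{O(d\log^2T)}$ sets such that each pair $(A,B)$ in the class satisfies $A\subseteq S$ and $B\cap S=\emptyset$ for some $S$ in the collection.*

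Divide the rounds into batches. Batch $0$ is round $1$, and batch $j\ge1$ consists of the rounds in $(2^{j-1},2^j]$. Let $H_j$ be the set of instances in the batches before batch $j$. Let $\mathcal F_j$ be the hereditary family of sequences of instances from batch $j$, *in any order*, that are shattered over $H_j$.

**Lemma 2.** *For each $d\ge1$ there is an integer $g=O(d\log^2T)$ such that, when any $z\in\mathcal X^T$ is put in random order:*

1. *if $\mathrm K(\mathcal C)\le d$, then with probability at least $1-1/T$ no $\mathcal F_j$ has a member of length $g^2$;*
2. *if $\mathrm W(\mathcal C)\le d$, then with probability at least $1-1/T$ no $\mathcal F_j$ has a reversible member of length $g^2$.*

*Proof.* Indices here refer to the original sequence $z$. Let $\mathcal P^\uparrow$ consist of the disjoint pairs $(A,B)$ such that $z_A$ is shattered over $\{z_i:i\in B\}$. Define $\mathcal P^\downarrow$ in the same way using the reversal of $z_A$. By Definition 3, each has VC dimension at most $\mathrm K(\mathcal C)$, and their intersection has VC dimension at most $\mathrm W(\mathcal C)$.

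For part 1, apply Fact 2 to both classes and take the union of the two collections. For part 2, apply it to the intersection. In either case we obtain a collection $\mathcal S$ of size $2^{O(d\log^2T)}$ that does not depend on the random order.

Fix $S\in\mathcal S$ and $j\ge1$, and condition on the set of indices placed in batches $0,\dots,j$. Batch $j$ occupies at most half of these positions. So the probability that $S$ has at least $g$ indices in batch $j$ and none earlier is at most $2^{-g}$. For a suitable $g=O(d\log^2T)$ with $g\ge2$, a union bound shows that with probability at least $1-1/T$ this happens for no pair $(S,j)$.

Suppose that $\mathcal F_j$ has a member of length $g^2$, which is reversible in the case of part 2. Represent its entries by indices in batch $j$. By Erdős–Szekeres, it has a subsequence of length $g$ whose indices are monotone. Let $A$ be this set of indices, and let $B$ consist of the indices in earlier batches. Then $(A,B)$ lies in $\mathcal P^\uparrow$ or $\mathcal P^\downarrow$, and in both in the reversible case. The corresponding set $S\in\mathcal S$ gives one of the excluded events. ∎

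At the start of batch $j$, restart the $1$-rule on that batch alone, from the class of concepts consistent with all labels seen so far. These concepts agree on $H_j$. Let $\ell_j$ be the length of the longest $\mathcal F_j$-subsequence of the batch. At most $(T+1)^{\ell_j}$ subsequences of the batch are shattered by this class, so Lemma 1 gives
$$\mathrm M(x)\le\log(T+1)\sum_j\ell_j.\tag{2}$$
There are $O(\log T)$ batches. If $\mathrm K(\mathcal C)<\infty$, every $\ell_j$ is $O(\log^4T)$ outside an event of probability $1/T$. This proves (b).

### 3.3 Proof of the Upper Bound $O(T^{0.498})$

The main step is purely combinatorial. Its outline follows a dichotomy used for tournaments by Fox, Kwan and Sudakov [FKS21]: either a random order works, or a large subset is almost consistently ordered.

**Lemma 3.** *Let $T$ be sufficiently large, $\gamma=1/400$ and $h=\lceil\log^5T\rceil$. Let $\mathcal F$ be a hereditary family on at most $T$ points with no reversible member of length $h$. Then some ordering of the points has no $\mathcal F$-subsequence longer than $3T^{1/2-\gamma}$.*

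To deduce (c), fix an order satisfying part 2 of Lemma 2. For large $T$ we have $g^2\le h$. Reorder each batch by Lemma 3, keeping equal instances adjacent. This changes neither $H_j$ nor $\mathcal F_j$. By (2), the number of mistakes is $O(T^{0.4975}\log^2T)=O(T^{0.498})$.

*Proof of Lemma 3.* Put $\beta=h^2$. Any $r$ points have at most $\beta^r$ orderings in $\mathcal F$. To see this, use one such ordering as a reference. Any other has no decreasing subsequence of length $h$, so it splits into fewer than $h$ increasing subsequences. It is determined by recording which subsequence contains each point and which contains each position.

For a set $Z$ of points, let $\omega(Z)$ be the minimum, over orderings of $Z$, of the length of the longest $\mathcal F$-subsequence. Concatenating orderings shows that $\omega$ is subadditive over disjoint unions. Set
$$b=\lceil T^{1/30}\rceil,\qquad m=\lceil T^{1/5}\rceil,\qquad J=\lceil T^{9/20}\rceil,\qquad N=T^{1-8\gamma},$$
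and let $k$ be a multiple of $b$ in $[T^{1/2-\gamma},2T^{1/2-\gamma}]$. It suffices to prove that
$$\omega(Z)\ge k\ \Longrightarrow\ \omega(Z')\le|Z'|\,T^{-1/2-\gamma}\ \text{ for some nonempty }Z'\subseteq Z.\tag{3}$$
Indeed, we can then remove such subsets until the remainder has $\omega<k$, for a total of at most $T^{1/2-\gamma}+k$. So fix $Z$ with $\omega(Z)\ge k$.

**Step 1: a well-spread distribution whose samples are consistently ordered.** Every ordering of $Z$ contains a member of $\mathcal F$ of length $k$, and each such member lies in a $1/k!$ fraction of the orderings. Hence there are at least $k!$ such members, with at least $k!/\beta^k$ different underlying sets. Fix one ordering in $\mathcal F$ for each of these sets, and cut it into $b$ consecutive pieces of equal length. Let $Q$ be a uniformly random one of the sets. Its entropy satisfies $\mathsf H(Q)\ge k\ln(k/(e\beta))$.

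Given $Q$, draw independent pairs $U_1,U_2,\ldots\in Z\times[b]$. Each consists of a uniform point of $Q$ and the index of its piece. We now apply the conditioning argument known as the pinning lemma [Mon08, RT12].

By exchangeability, the numbers $a_j=\mathsf H(U_{j+1}\mid U_{1:j})$ are nonincreasing. They lie in $[0,\ln(bT)]$, so some $j<J$ has $a_j-a_{j+m}\le m\ln(bT)/J$. Given $U_{1:j}=u$, let $\nu_u$ be the law of $U_{j+1}$, let $\mu_u$ be its marginal on $Z$, and let $\xi_u$ be the law of $U_{j+1:j+m}$. By the chain rule,
$$\mathbb E_u\,\mathrm{KL}(\xi_u\,\|\,\nu_u^{\otimes m})=\sum_{i=0}^{m-1}(a_j-a_{j+i})\le\frac{m^2\ln(bT)}J=o(1).$$

Next, $\Pr(x\in Q\mid u)=k\mu_u(x)$, and a Bernoulli variable with mean $q$ has entropy at most $q\ln(e/q)$. Subadditivity of entropy gives
$$\mathsf H(Q\mid U_{1:j}=u)\le k\big(\mathsf H(\mu_u)+\ln(e/k)\big).$$
Since $\mathsf H(Q\mid U_{1:j})\ge\mathsf H(Q)-J\ln(bT)$, we obtain
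$$\mathbb E_u\mathsf H(\mu_u)\ge\ln\frac{k^2}{e^2\beta}-\frac{J\ln(bT)}k\ge(1-3\gamma)\ln T.$$
We always have $\mathsf H(\mu_u)\le\ln T$. By Markov's inequality, $\mathsf H(\mu_u)\ge(1-4\gamma)\ln T$ with probability at least $1/4$. By Pinsker's inequality, $\xi_u$ is within total variation distance $1/4$ of $\nu_u^{\otimes m}$ with probability $1-o(1)$. Fix $u$ with both properties and drop the subscript.

Call $x$ *light* if $\mu(x)\le1/N$, and let $\theta$ be the mass of the light points. Fewer than $N$ points are not light, so
$$\mathsf H(\mu)\le\ln2+\theta\ln T+(1-\theta)\ln N.$$
It follows that $\theta\ge1/3$. Note also that the marginal of $\nu$ on $[b]$ is uniform.

Call a subset of $Z\times[b]$ *backward* if its indices are distinct and its points, listed by decreasing index, form a member of $\mathcal F$. A sample from $\xi$ contains no backward set of size $h$, because the increasing listing would also belong to $\mathcal F$. Therefore
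$$\Pr(m\text{ independent samples from }\nu\text{ contain a backward set of size }h)\le1/4.\tag{4}$$

**Step 2: backward sets are exponentially rare.** Put $\varepsilon=2h/m$. Define the *rank* of a backward set $B$ recursively. It is always at least $0$. It is at least $r+1$ if, with probability at least $\varepsilon$ over $v\sim\nu$, we have $v\notin B$ and $B\cup\{v\}$ is backward of rank at least $r$. Ranks are at most $b$. Subsets of backward sets are backward, so induction on $r$ shows that enlarging a set cannot increase its rank.

The empty set has rank less than $h$. Otherwise, we could scan independent samples and accept those that preserve the remaining required rank. This would produce a backward set of size $h$ after at most $h/\varepsilon=m/2$ samples in expectation, contradicting (4) by Markov's inequality.

By the definition of rank, a fresh sample enlarges a backward set to another of the same rank with probability less than $\varepsilon$. If $2h$ successive samples form a backward set of size $2h$, then at least $h$ of the steps preserve the rank. Hence
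$$\Pr(2h\text{ independent samples form a backward set of size }2h)\le\binom{2h}h\varepsilon^h\le(4\varepsilon)^h.\tag{5}$$

**Step 3: choosing $Z'$.** Independently for each light $x$, put $x$ into one of the sets $A_1,\dots,A_b$ or discard it, choosing $A_i$ with probability $N\nu(x,i)$. These probabilities sum to at most $1$. Let $Z'=\bigcup_iA_i$. Call $(x_1,\dots,x_{2h})\in\mathcal F$ a *bad tuple* if $x_r\in A_{i_r}$ for some $i_1>\dots>i_{2h}$.

We have $\mathbb E|Z'|\ge N/3$ and $\mathbb E|A_i|\le N/b$. By (5), the expected number of bad tuples is at most $(4\varepsilon)^hN^{2h}$. By the Chernoff and Markov inequalities, we can fix an outcome in which $|Z'|\ge N/4$, every $|A_i|\le2N/b$, and there are at most $L=2(4\varepsilon)^hN^{2h}$ bad tuples.

**Step 4: ordering $Z'$.** List $A_b,A_{b-1},\dots,A_1$, each in an independent random order. Put
$$m_1=\big\lceil2e\sqrt{2\beta N/b}\,\big\rceil,\qquad m_2=\big\lceil2e\sqrt{\beta N}\,(4\varepsilon)^{1/4}\big\rceil.$$
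The probability that some $A_i$ contains an $\mathcal F$-subsequence of length $m_1$ is at most
$$b\,\frac{(2\beta N/b)^{m_1}}{(m_1!)^2}\le b\,4^{-m_1}=o(1).$$

Suppose that an $\mathcal F$-subsequence has at least $m_2$ points in each of $2h$ different sets $A_i$. Selecting $m_2$ points from each gives a *box*: a list of $2h$ sets of size $m_2$, taken from different $A_i$, all of whose transversals are bad tuples. Moreover, each set of the box appears in an order belonging to $\mathcal F$.

Enumerating the sets of a box in all possible ways gives $(m_2!)^{2h}$ lists of $m_2$ bad tuples, and each list determines the box. So there are at most $L^{m_2}/(m_2!)^{2h}$ boxes. The probability that such a subsequence exists is therefore at most
$$\frac{L^{m_2}}{(m_2!)^{2h}}\Big(\frac{\beta^{m_2}}{m_2!}\Big)^{2h}\le\Big(L\,\big(e^2\beta/m_2^2\big)^{2h}\Big)^{m_2}\le(2\cdot16^{-h})^{m_2}\le\frac18.$$

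Some ordering avoids both events. Hence $\omega(Z')\le2hm_1+bm_2\le\sqrt N\,T^{-1/60+o(1)}$, and
$$\omega(Z')/|Z'|\le T^{-1/2+4\gamma-1/60+o(1)}.$$
Since $5\gamma<1/60$, this proves (3). ∎

### 3.4 Proof of the Lower Bounds $T/2$ and $\sqrt T/2$

**Lemma 4.** *Let $x$ have distinct entries, and let $q$ be a subsequence that is shattered over the set of remaining entries. Then $\mathrm M(x)\ge|q|/2$.*

*Proof.* Take the target $c_\sigma$ from the witnessing subclass, with $\sigma$ uniform. The labels outside $q$ do not depend on $\sigma$. So the labels seen before the $i$th entry of $q$ depend only on $\sigma_{<i}$, and the prediction at that entry is wrong with probability at least $1/2$. ∎

If $\mathrm P(\mathcal C)=\infty$, present $T$ instances that are shattered in every order and take $q=x$.

If $\mathrm W(\mathcal C)=\infty$, present a witnessing sequence of length $T$. Every rearrangement has a subsequence of length at least $\sqrt T$ that is monotone in the original indices, and Lemma 4 applies to it.

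If $\mathrm K(\mathcal C)=\infty$, present a skip-shattered sequence of length $T$. Lemma 4 then applies to increasing subsequences. In a random order, the longest increasing and decreasing lengths have the same distribution and sum to at least $2\sqrt T$. Each therefore has mean at least $\sqrt T$. This proves (d).

### 3.5 Proof of the Lower Bound $\sqrt T\cdot2^{\Omega(\alpha(T)^t)}$

We first turn hereditary families into classes, adapting the prefix-labeled classes of [HMS23, RST24]. Given a nonempty hereditary family $\mathcal F$, let $\mathcal C_{\mathcal F}$ consist of the concepts
$$c_{q,\sigma}(x)=\begin{cases}(q,\sigma_{\le i}),&x=q_i,\\ \star,&x\text{ does not occur in }q,\end{cases}\qquad q\in\mathcal F,\ \ \sigma\in\{0,1\}^{|q|}.$$

**Lemma 5.** *The sequences shattered by $\mathcal C_{\mathcal F}$ are exactly the members of $\mathcal F$. Each member is shattered over the set of all instances outside it.*

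*Proof.* The concepts $c_{q,\sigma}$ with $q$ fixed witness the second statement. Conversely, let $x_{1:m}$ be shattered. One of the two labels at $x_1$ differs from $\star$, and it determines $q$ for all concepts on that branch. Each $x_i$ must occur in $q$, since otherwise its label would be constant on the branch. Also $x_{i+1}$ must follow $x_i$ in $q$, since otherwise the label of $x_i$ would determine that of $x_{i+1}$. Thus $x_{1:m}$ is a subsequence of $q$. ∎

We need two further results. An *alternation* is a subsequence $abab\cdots$ with $a\ne b$. Let $\lambda_s(n)$ be the maximum length of a word on $n$ letters with no equal adjacent letters and no alternation of length $s+2$.

**Fact 3** (Agarwal, Sharir and Shor [ASS89]). *For each $t\ge1$, $\lambda_{2t+2}(n)\ge n\cdot2^{\alpha(n)^t/t!-O(\alpha(n)^{t-1})}$.*

**Fact 4** (Suk and Zeng [SZ21, Theorem 1.1]). *There is an absolute constant $\kappa$ such that every sequence of at least $\kappa wk^2$ distinct reals has a subsequence consisting of $k$ successive blocks $B_1,\dots,B_k$ of $w$ terms each, with either $B_1<\dots<B_k$ or $B_1>\dots>B_k$ elementwise.*

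Fix $t\ge1$ and put $s=2t+2$.

**Lemma 6.** *For all large $n$ there are an alphabet $\Sigma$, a word $u$ over $\Sigma$, and a positive integer $w\le n^2\,2^{-\Omega(\alpha(n)^t)}$ such that:*

1. *any $s+2$ distinct letters have an ordering that is not a subsequence of $u$;*
2. *with probability at least $1/12$, a uniform word in $\Sigma^w$ shares with $u$ a repetition-free subsequence of length at least $n/12$.*

*Proof.* Let $\ell=\lfloor\lambda_s(n)/n\rfloor$ and $\rho=\lfloor\sqrt{\ell/s}\rfloor$. By Fact 3, $\rho\ge2^{\Omega(\alpha(n)^t)}$. Take $n$ consecutive pieces of length $\ell$ from an extremal word. Each unordered pair of letters is adjacent at most $s$ times. So a piece with $v$ distinct letters has $\ell\le1+s\binom v2\le sv^2$, which gives $\rho\le v\le n$.

Keep exactly $\rho$ entries with distinct letters in each piece. Split the remaining occurrences of each letter into consecutive groups of $\rho$, the last possibly smaller, and give each group a new letter. Let $u$ be the resulting word. It uses at most $2n$ letters, and we pad the alphabet to size $2n$. Each piece has $\rho$ distinct letters, and each letter occurs in at most $\rho$ pieces. There is still no alternation of length $s+2$.

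For part 1, suppose that all orderings of some $s+2$ letters occur in $u$. Cut $u$ just after the latest of their first occurrences. The prefix contains all these letters, and the suffix contains all orderings of the other $s+1$. Repeating this gives $s+1$ consecutive segments that all contain the same two letters. These yield an alternation of length $s+2$, a contradiction.

For part 2, let $w=n\lceil n/\rho\rceil\le2n^2/\rho$, and cut the random word into $n$ equal segments. From segment $i$, select the first letter that occurs in piece $i$ of $u$, if there is one. The selected letters form a common subsequence.

A selection is made with probability at least $1-e^{-1/2}\ge1/3$. So each letter of piece $i$ is selected from segment $i$ with the same probability $q\in[1/(3\rho),1/\rho]$. A letter occurring in $r\le\rho$ pieces is selected at least once with probability $1-(1-q)^r\ge qr/2$. The expected number of distinct selected letters is therefore at least $qn\rho/2\ge n/6$. This number is at most $n$, so it is at least $n/12$ with probability at least $1/12$. ∎

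**The construction.** For a large integer $a$, let $Z_a=[a]^3$, $N=a^3$ and $n=\lfloor N^{1/100}\rfloor$. Take $\Sigma,u,w$ from Lemma 6, and put $R=\lceil200\,w\ln N\rceil$. For $r\in[R]$, define
$$\varphi_r(x)=x_1+rx_2+r^2x_3.$$
Let $\prec_r$ order $Z_a$ by $\varphi_r$, with ties broken by one fixed order. Let $\chi_r:Z_a\to\Sigma$ be colorings, to be chosen below.

An *$r$-block* is a sequence on which $\varphi_r$ is constant and whose $\chi_r$-colors form a repetition-free subsequence of $u$. Let $\mathcal G_a$ consist of all concatenations $B_1\cdots B_j$ of $r$-blocks, for a common $r$, with either $B_1\prec_r\dots\prec_rB_j$ or $B_1\succ_r\dots\succ_rB_j$. This family is hereditary.

**Claim 1.** *For any colorings, every set of $10(s+2)$ points has an ordering outside $\mathcal G_a$.*

*Proof.* Split the set into five chunks of $2(s+2)$ points. A nonzero polynomial of degree at most two has at most two roots, so $\varphi_r$ is constant on a given chunk for at most two values of $r$. Assign a different half of the chunk to each such $r$. By part 1 of Lemma 6, that half has an ordering that is not an $r$-block. Concatenating the halves orders the chunk so that it is not an $r$-block for any $r$.

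Consider the first points of the five chunks. Their order under $\prec_r$ is determined by the signs of ten polynomials in $r$, which have at most twenty roots in total. So at most $41$ orders occur, and at most $82<5!$ arrangements of these points are monotone for some $r$. Concatenate the chunks so that their first points are monotone for no $r$.

Suppose that the result belonged to $\mathcal G_a$. No chunk lies inside one block, so the five first points lie in different blocks. They are then monotone in some $\prec_r$, a contradiction. ∎

**Claim 2.** *For some colorings, every ordering of $Z_a$ has a $\mathcal G_a$-subsequence of length $\sqrt N\cdot2^{\Omega(\alpha(n)^t)}$.*

*Proof.* Choose all colors independently and uniformly, and let $k=\lfloor\sqrt{N/(2\kappa w)}\rfloor$. Fix an ordering of $Z_a$ and a value $r$. Using Fact 4 with the order $\prec_r$, repeatedly remove subsequences with $k$ blocks of size $w$ until fewer than $N/2$ points remain. This gives $Q\ge N/(2w)$ disjoint blocks, chosen without reference to the colors.

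Call a block *good* if its $\chi_r$-word has the property in part 2 of Lemma 6. Blocks are good independently, each with probability at least $1/12$. By the Chernoff bound, fewer than $Q/24$ are good with probability at most $e^{-Q/96}\le e^{-N/(192w)}$. The probability that this happens for every $r$ is at most
$$e^{-RN/(192w)}<1/N!.$$
We can therefore fix the colorings so that every ordering has, for some $r$, a removed subsequence with at least $k/24$ good blocks.

The function $\varphi_r$ takes at most $3aR^2$ values, and the blocks of this subsequence are separated in $\prec_r$. So $\varphi_r$ is nonconstant on at most $3aR^2$ of them. Since $w\le n^2$, we have $3aR^2=O(N^{0.38})$ and $k=\Omega(N^{0.49})$. Hence $\varphi_r$ is constant on at least $k/48$ good blocks. Each of these contains an $r$-block of length at least $n/12$. Their concatenation belongs to $\mathcal G_a$ and has length at least
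$$kn/576=\Omega\big(\sqrt{Nn^2/w}\big)\ge\sqrt N\cdot2^{\Omega(\alpha(n)^t)}.\qquad∎$$

Let $\mathcal X$ be the disjoint union of the sets $Z_a$, let $\mathcal F=\bigcup_a\mathcal G_a$, and take $\mathcal C=\mathcal C_{\mathcal F}$. By Lemma 5 and Claim 1, $\mathrm P(\mathcal C)<10(s+2)=20t+40$.

Given a large $T$, put $a=\lfloor T^{1/3}\rfloor$ and present $Z_a$ together with any $T-a^3$ other distinct instances. Here $N\ge T/2$. Also $\alpha(n)\ge\alpha(T)-O(1)$, because $n$ is polynomial in $T$. Claim 2 and Lemmas 4 and 5 now give (e). This completes the proof of Theorem 5.

## 4 Minimax Rates in the Agnostic Setting

**Theorem 6 (Regret bound).** *If $d\ge1$ and $\mathrm P(\mathcal C)\le d$, then*
$$\mathrm R^{\rm rand}(T,\mathcal C)=O\big(\sqrt{\beta_d(T)\,T}\,\log^2T\big).$$

Theorem 4 follows. If $\mathrm P(\mathcal C)=\infty$, then $\mathrm R^{\rm best}\ge\mathrm M^{\rm best}\ge T/2$. If $|\mathcal C|\ge2$, repeat an instance on which two concepts disagree, and choose between their labels by fair coin flips. This gives the standard lower bound $\Omega(\sqrt T)$.

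The proof of Theorem 6 uses experts indexed by their update rounds [BPS09, HMRST23] and chains over scales [ABDMNY21]. Ashkezari and Ben-David [AB26] developed one-sided chaining for multiclass Littlestone classes. Our classes may have infinite Littlestone dimension, so we obtain the covers from Lemma 1. We combine them by hierarchical exponential weights, in the spirit of [CGGG17].

An *expert* is a deterministic learner. For fixed labels, let $\ell_t(v)\in\{0,1\}$ be the loss of an expert or concept $v$. Put
$$L(v)=\sum_t\ell_t(v),\qquad\Delta(v,v')=\sum_t|\ell_t(v)-\ell_t(v')|.$$
Let $T\ge2$, $J=\lceil\log_4T\rceil$ and $\eta_j=2^{j-J}$.

**Lemma 7.** *Given finite nonempty expert sets $E_0=\{v_0\},E_1,\dots,E_J$, there is a learner whose expected loss, for all labels and all choices $v_j\in E_j$, is at most*
$$L(v_J)+\sum_{j<J}\Big(2\eta_j\Delta(v_j,v_{j+1})+\frac2{\eta_j}\ln|E_{j+1}|\Big).$$

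*Proof.* We define a learner $\mathcal A_{j,v}$ for each $v\in E_j$ by downward induction on $j$. Writing $a_t$ for its error probability in round $t$, put
$$\Lambda_{j,v}=\sum_t\psi_t(a_t),\qquad\text{where }\psi_t(a)=a+\eta_j(a-\ell_t(v))^2.$$
Let $\mathcal A_{J,v}=v$, so that $\Lambda_{J,v}=L(v)$. For $j<J$, let $\mathcal A_{j,v}$ mix the learners $\mathcal A_{j+1,v'}$, for $v'\in E_{j+1}$, by exponential weights with losses $\psi_t$ and rate $\eta_j/2$.

Since $\eta_j\le1/2$, we have $|\psi_t'|\le2$ and $\psi_t''=2\eta_j$ on $[0,1]$. Thus $\exp(-\eta_j\psi_t/2)$ is concave. The error probability of a mixture is the weighted mean of the error probabilities. By Jensen's inequality, round $t$ therefore multiplies the total weight by at most $\exp(-\eta_j\psi_t(a_t)/2)$.

Compare the final total weight with the weight of one learner $\mathcal A_{j+1,v'}$, whose error probabilities are $a'_t$. This gives
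$$\Lambda_{j,v}\le\sum_t\psi_t(a_t')+\frac2{\eta_j}\ln|E_{j+1}|\le\Lambda_{j+1,v'}+2\eta_j\Delta(v,v')+\frac2{\eta_j}\ln|E_{j+1}|.$$
The last step uses $(p+q)^2\le2p^2+2q^2$ and $\eta_{j+1}=2\eta_j$. The expected loss of $\mathcal A_{0,v_0}$ is at most $\Lambda_{0,v_0}$, so iterating proves the lemma. ∎

*Proof of Theorem 6.* Fix $x\in\mathcal X^T$. For $j\in[J]$, put $p_j=\eta_j^2$ and $m_j=\log S_{p_j}(\mathcal C,x)$. The numbers $m_j$ are nondecreasing.

For each $A\subseteq[T]$ with $|A|\le2m_j$, define a level-$j$ expert. It starts from $V=\mathcal C$, follows the $p_j$-rule, and replaces $V$ by $V_{x_t,y_t}$ exactly when $t\in A$. Let $v_0$ be any expert, and let $E_j$ contain $v_0$ and all experts of levels at most $j$. Then
$$|E_j|\le(j+1)(T+1)^{2m_j}.$$

Fix the labels and a best concept $c$. Run the process of Lemma 1 with $p=p_j$. Let $f$ be its number of deficit rounds and $A$ its set of update rounds. Then $\mathbb E[p_jf+|A|]=2p_j\mathbb Ef\le2m_j$. Some outcome is no larger than this mean. So some $v_j\in E_j$ has $f_j\le2m_j/\eta_j^2$ deficit rounds. The expert $v_0$ has $f_0\le T$ deficit rounds.

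Let $g_j$ count the rounds in which $v_j$ is right and $c$ is wrong. Then
$$L(v_j)-L(c)=f_j-g_j,\qquad\Delta(v_j,c)=f_j+g_j.$$
Let $i$ be the first index with $g_i>f_i$, or $i=J$ if there is none. Apply Lemma 7 to the chain $v_0,\dots,v_i,v_i,\dots,v_i$. For $j<i$, bound $\Delta(v_j,v_{j+1})$ by $\Delta(v_j,c)+\Delta(v_{j+1},c)$.

Each $v_j$ with $j<i$ then contributes at most $3\eta_j(f_j+g_j)\le6\eta_jf_j$ to the regret. The expert $v_i$ contributes at most
$$f_i-g_i+\eta_i(f_i+g_i)=2\eta_if_i-(1-\eta_i)(g_i-f_i)\le2\eta_if_i,$$
because either $g_i>f_i$ or $\eta_i=1$. Since $\sqrt T\le2^J\le2\sqrt T$, we conclude that
$$\mathrm R(x)\le6\sum_{j=0}^J\eta_jf_j+\sum_{j=1}^J\frac4{\eta_j}\ln|E_j|=O\Big(\sqrt T+\log T\sum_{j=1}^J\frac{m_j}{\eta_j}\Big),$$
where each $f_j$ is replaced by its upper bound. Finally, take $x=z^\pi$. By (1), $\mathbb E_\pi m_j\le3\eta_j\sqrt{\beta_d(T)T}$, and summing over the $J=O(\log T)$ levels proves the theorem. ∎

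## 5 Comparisons to Existing Combinatorial Dimensions

### 5.1 Existing Combinatorial Dimensions

A sequence is *DS-shattered* if the restriction of $\mathcal C$ to it contains a nonempty finite set of label vectors in which every vector has, for each coordinate, a neighbor differing in that coordinate only. The DS dimension $\mathrm{DS}(\mathcal C)$ is the supremum of the lengths of such sequences. Its finiteness characterizes PAC learnability [BCDMY22].

### 5.2 Comparison

**Proposition 2.** *We have $\mathrm{DS}\le\mathrm P\le\mathrm W\le\mathrm K\le\mathrm D$. For each of the four inequalities, some class has the left side at most $2$ and the right side infinite.*

*Proof.* Consider a witness to DS-shattering. Its first coordinate takes at least two values, and fixing either value leaves a witness on the remaining coordinates. By induction, the sequence is shattered. DS-shattering does not depend on the order, so $\mathrm{DS}\le\mathrm P$. The other inequalities are Proposition 1.

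Every class $\mathcal C_{\mathcal F}$ has $\mathrm{DS}\le1$. Indeed, a witness on two instances would contain a vector, given by some $c_{q,\sigma}$, with a label other than $\star$. Of the two instances, take the one occurring last in $q$. Its label determines the other label, so the vector lacks a neighbor.

Now take $\mathcal X=\mathbb N$ and use Lemma 5.

- If $\mathcal F$ contains all repetition-free sequences, then $\mathrm{DS}=1$ and $\mathrm P=\infty$.
- If $\mathcal F$ consists of the monotone sequences, then $\mathrm P=2$ and $\mathrm W=\infty$.
- If $\mathcal F$ consists of the increasing sequences, then $\mathrm W=1$ and $\mathrm K=\infty$.

Finally, the concepts $i\mapsto\sigma_{\le i}$, for $\sigma\in\{0,1\}^{\mathbb N}$, have $\mathrm D=\infty$. They have $\mathrm K=1$, because $i$ is not shattered over $\{j\}$ when $i<j$. ∎

By Theorem 5, the monotone example has rate exactly $\Theta(\sqrt T)$ in both models. Polynomial rates also occur in the first case of Theorem 2. The following construction is in the spirit of the tournaments of [FKS21].

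**Proposition 3.** *Some class has $\mathrm W(\mathcal C)=1$ and $\mathrm M^{\rm best}(T,\mathcal C)=\Omega(T^{1/4})$.*

*Proof.* For a prime $q$, give each of the $q^2$ nonvertical lines of $\mathbb F_q^2$ an independent random order. Let $\mathcal F$ consist of the subsequences of these ordered lines. Two points share at most one line, so no pair is reversible.

By the count at the start of the proof of Lemma 3, at most $\ell^{2q}$ permutations of $[q]$ have no increasing subsequence longer than $\ell$. Fix an ordering of the plane. A given line contains no $\mathcal F$-subsequence longer than $\sqrt q/3$ with probability at most $(q/9)^q/q!\le e^{-q}$. All lines fail in this way with probability at most $e^{-q^3}<1/(q^2)!$. So for some choice of line orders, every ordering of the plane has an $\mathcal F$-subsequence longer than $\sqrt q/3$.

Take the disjoint union of these families over all primes. Given a large $T$, choose a prime $q\in[\sqrt T/2,\sqrt T]$ and pad its plane with other instances. Lemmas 4 and 5 complete the proof. ∎

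## 6 Discussion

With unboundedly many labels, the choice of order affects learnability itself. The Permutation dimension decides whether some order gives a sublinear rate. When it does, a random order gives $\tilde O(\sqrt T)$ regret, even with arbitrary labels.

Our classification is not exact in the lowest regimes. What is the largest best-order exponent when $\mathrm W(\mathcal C)<\infty$? We have placed it between $1/4$ and $0.498$. Which polylogarithmic rates occur in random order? It also remains to determine the exact power of $\alpha(T)$ at each Permutation dimension, and whether the factor $\log^2T$ in Theorem 6 is needed.

## Appendix A. Related Work

**Control of the order.** Ben-David, Kushilevitz and Mansour [BKM97] describe the best-order mistake bound on a fixed instance set through ranks of trees. Hanneke and Shaeiri [HS26] let the adversary choose the order adaptively, and again obtain the rates $\Theta(1)$, $\Theta(\log T)$ and $\Theta(T)$.

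**Self-directed learning.** Devulapalli and Hanneke [DH24] characterize the mistake bound of a learner that chooses the order adaptively. They give multiclass examples on $T$ points with self-directed bound $2$ and best-order bound at least $\log T$. Every class $\mathcal C_{\mathcal F}$ also has self-directed bound at most $2$: predict $\star$ until a mistake reveals $q$, and then query the remaining instance that occurs last in $q$. Our square-root, inverse Ackermann and linear examples therefore all become easy when the learner may adapt the order.

**Random instances.** Raman, Subedi and Tewari [RST24] exhibit a PAC learnable class that is not online learnable from i.i.d. instances when the labels may depend on the whole sample. An i.i.d. sample is a random ordering of its multiset. Theorem 6 thus shows that a finite Permutation dimension rules out such examples, provided that the learner also sees the sample in advance.

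## Appendix B. Proof of Proposition 1

The inequality $\mathrm W\le\mathrm K$ is immediate. A skip-shattered sequence is shattered, since it is a subsequence of itself, so $\mathrm K\le\mathrm D$.

Suppose that every ordering of a finite set $Z$ is shattered. Let $q$ be any sequence of distinct elements of $Z$, and let $H$ consist of the other elements. List $H$ first and $q$ afterwards. In a witness for this ordering, fix the first $|H|$ bits of $\sigma$ to zero. The corresponding concepts agree on $H$ and shatter $q$. Hence every ordering of $Z$ is skip-shattered, and $\mathrm P\le\mathrm W$. ∎
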